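# The Approximation Threshold of Constrained Pricing under Finite Mixtures of Logit with Unequal Price Sensitivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pham and Mai (2026a) gave an approximation scheme for pricing under a mixture of $T$ logit segments, subject to price bounds, capacity constraints and pairwise price constraints. Their treatment of pairwise constraints requires all price sensitivities to be equal. We ask what fraction of the optimal revenue can be guaranteed in polynomial time without this requirement. With $K$ capacity constraints, the answer is $1/T$ if $K=0$, $1/(T+1)$ if $K=1$, and $1/(T+\kappa)$ for every $K\ge2$, where $\kappa\approx1.0814$ is an explicit constant. We come arbitrarily close to these ratios by rounding a linear program over price lotteries. Under the Small-Set Expansion Hypothesis, none of them can be improved. The barrier at $1/T$ holds even when the sensitivities take only two, arbitrarily close, values. For one segment and unrestricted $K$, optimality of the ratio $1/(1+\kappa)\approx0.4805$ needs only the hardness of Unique Games.

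**Notation:** Vectors are set in bold, and $[m]=\{1,\dots,m\}$. Vector inequalities, minima $\wedge$ and maxima $\vee$ are coordinatewise. The density of $S\subseteq V$ is $|S|/|V|$, and $\mathbb E_v$ is the average over $v\in V$.

## 1 Introduction

### 1.1 Motivation

Sellers often tie prices together. Two flavors must cost the same, or a premium version may exceed the basic one by at most a given amount. Such rules are built from *pairwise constraints* $p_i\le p_j+r_{ij}$. They are often combined with *capacity constraints*, which cap nonnegative weighted sums of prices.

Pham and Mai (2026a) optimize prices under both kinds of constraint when demand follows a finite mixture of logit (FMNL) model. They substitute $u_i=e^{-b_ip_i}$, where $b_i$ is the price sensitivity of product $i$. A pairwise constraint becomes
$$u_j\le e^{b_jr_{ij}}\,u_i^{\,b_j/b_i}.$$
Their Remark 2 assumes that all $b_i$ are equal, which makes this constraint linear. If $b_j>b_i$, it is not even convex.

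Estimated sensitivities are seldom equal, so it matters whether this assumption is a convenience of the method or a property that every method needs. We answer by computing exactly how much of the guarantee is lost without it.

### 1.2 Technical Contributions

Let $\mu\approx0.6548$ be the positive root of $e^{2\mu}-e^{\mu}=e\mu$. Define
$$\kappa=\frac1{e^\mu-1}\approx1.0814,\qquad \kappa_0=0,\quad\kappa_1=1,\quad\kappa_K=\kappa\ \ (K\ge2).$$

- *Approximation algorithm.* With $T$ segments and $K$ capacity constraints, we compute exactly feasible prices that earn at least $(1-\varepsilon)/(T+\kappa_K)$ of the optimum (Theorem 1). Sensitivities may depend on both the product and the segment. For fixed $\varepsilon$, the running time is polynomial even when $T$ and $K$ are part of the input.

- *Matching hardness.* Under the Small-Set Expansion Hypothesis (SSEH), exceeding $1/(T+\kappa_K)$ by any constant is NP-hard for every fixed $T$ and $K$ (Theorem 2). The hard instances have segment-independent sensitivities, as in Pham and Mai's model.

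- *No stability near equal sensitivities.* Under SSEH, exceeding $1/T$ is already NP-hard with two sensitivities $b$ and $\lambda b$, for any fixed rational $\lambda>1$.

The first few thresholds are as follows.

| | $T=1$ | $T=2$ | $T=3$ | $T=4$ |
|---|---|---|---|---|
| $K=0$ | 1 | 0.500 | 0.333 | 0.250 |
| $K=1$ | 0.500 | 0.333 | 0.250 | 0.200 |
| $K\ge2$ | 0.480 | 0.325 | 0.245 | 0.197 |

The algorithmic guarantees are unconditional. SSEH is an open conjecture. For $T=1$ and unrestricted $K$ we need only the Unique Games Conjecture (UGC), of which OpenAI (2026) has announced a proof.

### 1.3 Literature Review

Multinomial logit (MNL) revenue is not concave in prices (Hanson and Martin, 1996), but it is concave in market shares (Li and Huh, 2011). Mixtures lose this property (Li et al., 2019). For fixed $T$ and segment-independent sensitivities, van de Geer and den Boer (2022) gave an approximation scheme without constraints, and Pham and Mai (2026a) gave one with constraints. The nested-logit method of Pham and Mai (2026b) also uses equal sensitivities to accommodate pairwise constraints.

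More general models can be solved by branch-and-bound or integer programming, without polynomial running-time bounds (Marandi and Lurkin, 2023; Shao et al., 2025; Zhu et al., 2026). Zhu et al. also prove NP-hardness for two segments and two admissible prices per product, by a reduction from Partition. That reduction gives no constant approximation gap. For the different problem of assortment selection, Désir et al. (2022) prove hardness of order $T^{1-\delta}$ as $T$ grows. We know of no earlier approximation threshold for FMNL pricing with a fixed number of segments.

Several of our tools are standard. Order constraints on finite price menus have exact linear formulations for one segment (Davis et al., 2017; Sumida et al., 2021), so the case $T=1$, $K=0$ is essentially known. The underlying lattice structure and rounding by a common threshold are classical (Hochbaum and Naor, 1994; Bertsimas et al., 1999). Searching over the segments' denominators follows van de Geer and den Boer (2022) and Désir et al. (2022). Our reductions start from theorems of Manurangsi (2018) and Bansal and Khot (2010). What we add are two ways of repairing capacity violations, their analysis across segments, and pricing instances on which that analysis is tight.

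### 1.4 Managerial Insights

First, the direction of a rule matters. With segment-independent sensitivities, $p_i\le p_j+r_{ij}$ remains convex in $\mathbf u$ when $b_j\le b_i$. The difficulty comes from rules that hold up the price of the more sensitive product.

Second, capacity constraints have a bounded worst-case cost. The first costs as much as one extra segment, the second adds about $0.08$ of a segment, and further ones add nothing.

These are worst-case statements, and our hard instances have extreme parameters. They do not predict the loss on typical data.

**Paper Outline:** Section 2 states the problem. Section 3 gives the algorithm, and Section 4 gives the lower bounds. Section 5 concludes. Proofs are in the appendix.

## 2 Problem Formulations

### 2.1 Model Setup

There are $m$ products and $T$ segments, with weights $d_t>0$ summing to one. At price $p$, product $i$ has *attraction* $\phi_{ti}(p)=\exp(a_{ti}-b_{ti}p)$ for segment $t$, where $b_{ti}>0$. Write
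$$y_t(\mathbf p)=\sum_{i}p_i\,\phi_{ti}(p_i),\qquad z_t(\mathbf p)=1+\sum_i\phi_{ti}(p_i),\qquad R_t(\mathbf p)=\frac{y_t(\mathbf p)}{z_t(\mathbf p)}.$$
The expected revenue is $R(\mathbf p)=\sum_td_tR_t(\mathbf p)$.

### 2.2 Constrained Price Optimization Problem

Given bounds $0<L_i\le U_i$, a set $\mathcal E$ of ordered pairs, and coefficients $\alpha_{ki}\ge0$, define
$$\mathcal Q=\{\mathbf p:\ \mathbf L\le\mathbf p\le\mathbf U,\ \ p_i\le p_j+r_{ij}\ \ \forall (i,j)\in\mathcal E\},$$
$$\mathcal P=\Big\{\mathbf p\in\mathcal Q:\ \sum_i\alpha_{ki}p_i\le\beta_k\ \ \forall k\in[K]\Big\}.$$
We assume $\mathcal P\neq\emptyset$ and study
$$R^*=\max_{\mathbf p\in\mathcal P}R(\mathbf p).\tag{P}$$
Two facts are used throughout. The set $\mathcal Q$ is convex and closed under $\wedge$ and $\vee$. Lowering prices preserves the capacity constraints.

All data are rational. The size $N$ of an instance is its encoding length plus $\max_{t,i}(|a_{ti}|+b_{ti}U_i)$. The second term ensures that attractions lie between $e^{-N}$ and $e^N$. An algorithm has *ratio* $\tau$ if it always returns $\mathbf p\in\mathcal P$ with $R(\mathbf p)\ge\tau R^*$.

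## 3 Approximation Algorithm for Constrained Pricing under FMNL

### 3.1 Relaxation via Price Lotteries

Rounding prices separately to a grid can violate pairwise constraints. The lattice structure of $\mathcal Q$ provides menus that avoid this problem.

**Proposition 1.** *For $\varepsilon\in(0,1)$, one can compute finite menus $D_i\subseteq[L_i,U_i]$, in time polynomial in $N/\varepsilon$, with the following property. For each $\mathbf p\in\mathcal P$ there is $\mathbf p'\in\mathcal P\cap\prod_iD_i$ such that $R_t(\mathbf p')\ge e^{-2\varepsilon}R_t(\mathbf p)$ for all $t$.*

We now replace each price by a lottery on its menu. Let $\Pi$ be the polytope of all $\boldsymbol\pi\ge0$ satisfying
$$\begin{aligned}
&\sum_{c\in D_i}\pi_{ic}=1, && i\in[m],\\
&\sum_{c'\ge c}\pi_{ic'}\le\sum_{c'\ge c-r_{ij}}\pi_{jc'}, && (i,j)\in\mathcal E,\ c\in D_i,\\
&\sum_i\alpha_{ki}\sum_{c\in D_i}c\,\pi_{ic}\le\beta_k, && k\in[K].
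\end{aligned}$$
Let $\bar y_t$ and $\bar z_t$ be the expectations of $y_t$ and $z_t$ under these lotteries. Both are affine in $\boldsymbol\pi$. The relaxed revenue is
$$\bar R(\boldsymbol\pi)=\sum_td_t\,\frac{\bar y_t}{\bar z_t}.$$
Point masses at a feasible menu vector belong to $\Pi$, and there $\bar R=R$. Given guesses $\zeta_t$ for the denominators, we solve the linear program
$$\max\Big\{\sum_td_t\,\bar y_t/\zeta_t\ :\ \boldsymbol\pi\in\Pi,\ \ \bar z_t\le\zeta_t\ \ \forall t\Big\}.\tag{1}$$

### 3.2 Rounding

Fix $\boldsymbol\pi\in\Pi$, and let $P_i$ have distribution $\boldsymbol\pi_i$. For $\sigma\in(0,1]$, define the quantile prices and their mean:
$$q_i(\sigma)=\min\{c:\Pr[P_i\le c]\ge\sigma\},\qquad \bar{\mathbf p}=\int_0^1\mathbf q(\sigma)\,d\sigma .$$
The vector $\mathbf q(\sigma)$ is nondecreasing in $\sigma$ and takes at most $\sum_i|D_i|$ values. For uniform $\sigma$, its $i$-th coordinate is distributed as $P_i$.

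Every $\mathbf q(\sigma)$ lies in $\mathcal Q$. Indeed, if $(i,j)\in\mathcal E$ and $c=q_i(\sigma)$, then $\Pr[P_j<c-r_{ij}]\le\Pr[P_i<c]<\sigma$, so $q_j(\sigma)\ge c-r_{ij}$. By convexity and the last constraint of $\Pi$, we have $\bar{\mathbf p}\in\mathcal P$. High quantiles may still violate capacity constraints, and we repair them in one of two ways.

**At most one capacity constraint.** If every $\mathbf q(\sigma)$ is feasible, as happens when $K=0$, set $\mathbf p^\sigma=\mathbf q(\sigma)$. Otherwise, write the constraint as $\boldsymbol\alpha\cdot\mathbf p\le\beta$. The feasible quantiles are those with $\sigma\le\sigma_0$, for some $\sigma_0\in(0,1)$. Pull the others toward the average of the feasible ones:
$$\hat{\mathbf q}=\frac1{\sigma_0}\int_0^{\sigma_0}\mathbf q(\sigma)\,d\sigma,\qquad
\omega(\sigma)=\frac{(\boldsymbol\alpha\cdot\mathbf q(\sigma)-\beta)_+}{\beta-\boldsymbol\alpha\cdot\hat{\mathbf q}},\qquad
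\mathbf p^\sigma=\frac{\mathbf q(\sigma)+\omega(\sigma)\hat{\mathbf q}}{1+\omega(\sigma)}.\tag{2}$$

**Proposition 2.** *For $K\le1$, these vectors $\mathbf p^\sigma$ are well defined and feasible, and $\max_\sigma R(\mathbf p^\sigma)\ge\bar R(\boldsymbol\pi)/(T+K)$.*

**Any number of capacity constraints.** Clip each quantile price at its mean:
$$\mathbf p^\sigma=\mathbf q(\sigma)\wedge\bar{\mathbf p}.\tag{3}$$
Clipping raises the denominators $z_t$. The next inequality bounds the increase and is the source of $\kappa$.

**Proposition 3.** *Every random variable $X$ with finite support and mean $\bar X$ satisfies*
$$e^{-\bar X}+\mathbb E\,e^{-\min\{X,\bar X\}}\le(1+\kappa)\,\mathbb E\,e^{-X}.$$

**Proposition 4.** *The vectors in (3) are feasible, and $\max_\sigma R(\mathbf p^\sigma)\ge\bar R(\boldsymbol\pi)/(T+\kappa)$.*

Treating the segments separately would give only $1/((1+\kappa)T)$. The proof of Proposition 4 charges the whole cost of clipping to one segment.

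### 3.3 Complexity Analysis

> **Algorithm 1.**
> 1. Compute the menus of Proposition 1.
> 2. Solve (1) for every $\boldsymbol\zeta$ whose entries are powers of $1+\varepsilon$ in $[1,(1+\varepsilon)(1+me^N)]$.
> 3. Round the solution of largest value, using Proposition 2 if $K\le1$ and Proposition 4 otherwise.
> 4. Return the best vector $\mathbf p^\sigma$.

When $T$ is large, we apply Algorithm 1 to groups of $\lceil1/\varepsilon\rceil$ segments and keep the best result.

**Theorem 1.** *For every $\varepsilon\in(0,1)$, a rational vector $\mathbf p\in\mathcal P$ with*
$$R(\mathbf p)\ge\frac{1-\varepsilon}{T+\kappa_K}\,R^*$$
*can be computed in time $(N/\varepsilon)^{O(\min\{T,\,1/\varepsilon\})}$.*

## 4 Hardness of Constrained Pricing under FMNL

### 4.1 Source Problems

Throughout, NP-hardness refers to polynomial-time many-one reductions from 3SAT. "Yes" and "No" refer to satisfiable and unsatisfiable formulas.

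SSEH (Raghavendra and Steurer, 2010) asserts that for every $\eta>0$ there is $\delta>0$ for which the following cases are NP-hard to distinguish. In the first, a given regular graph has a vertex set of density $\delta$ with edge expansion at most $\eta$. In the second, every such set has expansion at least $1-\eta$. We use SSEH, and the UGC of Khot (2002), only through two published results.

**Fact A (Manurangsi, 2018).** *Assume SSEH. For every $\delta>0$, given a bipartite graph with $n$ vertices on each side, it is NP-hard to distinguish these cases:*

- *Yes: it contains a complete bipartite subgraph with $(1/2-\delta)n$ vertices on each side.*
- *No: it contains none with $\delta n$ vertices on each side.*

**Fact B (Bansal and Khot, 2010).** *Assume UGC. For every $k\ge2$ and $\delta>0$, given a $k$-uniform hypergraph, it is NP-hard to distinguish these cases:*

- *Yes: there are $k$ disjoint vertex sets, each of density at least $(1-\delta)/k$ and each meeting every hyperedge in at most one vertex.*
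- *No: every vertex set that contains no hyperedge has density at most $\delta$.*

A graph product replaces the density $1/2$ in Fact A by any prescribed density.

**Proposition 5.** *Assume SSEH, and let $\rho,\eta\in(0,1)$. There is a reduction from 3SAT to bipartite graphs $(V,W,E)$ with these properties:*

- *Yes: there are $S\subseteq V$ and $S'\subseteq W$, both with density in $[\rho-\eta,\rho]$, such that all neighbors of $S$ lie in $S'$.*
- *No: whenever numbers $\xi\ge0$ satisfy $\xi_v\le\xi_w$ for all $(v,w)\in E$, there is $c\ge0$ such that $\{v\in V:\xi_v>c\}$ and $\{w\in W:\xi_w<c\}$ both have density at most $\eta$.*

A *site system* has variables $\xi\in[0,1]$, called *levels*. They are subject to order constraints $\xi_u\le\xi_{u'}$ and to capacity constraints. Some levels are indexed by a set of *sites*, and the rest are auxiliary.

**Proposition 6.** *Let $\rho,\eta\in(0,1)$. Under either SSEH or UGC, there is a reduction from 3SAT to feasible site systems with these properties:*

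- *Yes: in some solution all site levels are $0$ or $1$, and the ones have density in $[\rho-\eta,\rho]$.*
- *No: in every solution, the sites with $\xi_v>\rho$ have density at most $\eta$.*

*Under SSEH, one capacity constraint suffices.*

**From levels to prices.** We specify a product by a price $L+\Delta\xi$ and attractions $h_te^{-s\xi}$, where $\xi$ is its level. Its sensitivity is $s/\Delta$ in every segment. An order constraint between products with the same $\Delta$ is a pairwise price constraint. A capacity constraint on levels is one on prices. Auxiliary levels become products of zero attraction.

For convenience we allow zero attractions and irrational $h_t$ and $s$. All prices below are bounded by constants independent of the formula. Replacing zeros by attractions below $\varepsilon'/m$, and rounding $a_{ti}$ and $b_i$ to within $\varepsilon'$, therefore changes each $R_t$ uniformly by $O(\varepsilon')$. The resulting instances have polynomial size $N$.

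A **$(T,g)$-gap** consists of a reduction, for every $\varepsilon>0$, from 3SAT to instances of (P) with $T$ equally weighted segments, such that:

- in the Yes case, $\max_{\mathcal P}\sum_tR_t\ge g-\varepsilon$;
- in the No case, $\max_{\mathcal P}\sum_tR_t\le1+\varepsilon$;
- $\sum_ty_t\le\Omega$ on $\mathcal P$, for a constant $\Omega$ independent of the formula.

A $(T,g)$-gap makes every constant ratio above $1/g$ NP-hard to achieve. In constructing one, errors of $O(\varepsilon)$ suffice.

### 4.2 One Segment

Fix a small rational $\varepsilon>0$, and set
$$M=1+\varepsilon^{-2},\qquad\rho^*=1/\mu-1,\qquad\theta=e^{-\mu\rho^*}.$$
Apply Proposition 6 twice to the same formula. Block I uses $(\rho,\eta)=(\varepsilon,\varepsilon^2)$ and has $n_1$ sites. Block II uses $(\rho,\eta)=(\rho^*,\varepsilon)$ and has $n_2$ sites. Give every site $v$ a second level $\xi_v'\in[0,1]$, with the constraint $\xi_v\le\xi_v'$. Each site carries two products.

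| Block | Product | Price | Attraction |
|---|---|---|---|
| I | inelastic | $1+\varepsilon^{-2}\xi_v$ | $\varepsilon\,e^{-\varepsilon\xi_v}/n_1$ |
| I | elastic | $\varepsilon^{-2}(1+\xi'_v)$ | $\varepsilon^2e^{-M\xi'_v}/n_1$ |
| II | decoy | $\varepsilon(1+\xi_v)$ | $e^{-\mu\xi_v}/n_2$ |
| II | elastic | $\varepsilon^{-1}+\varepsilon\xi'_v$ | $(1-\theta)\,\varepsilon\,e^{-M\xi'_v}/n_2$ |

In Block I, a site earns about $\xi_v/\varepsilon$ from its inelastic product. It earns about $1$ from its elastic product if $\xi_v$ is essentially zero. A Yes solution collects both revenues, because it raises only a few levels. A No solution cannot.

The decoys of Block II earn almost nothing but dominate the denominator. In the Yes case, the values $\mu\xi_v$ approximate the two-point distribution that makes Proposition 3 an equality.

**Proposition 7.** *Block I alone gives a $(1,2)$-gap. A $(1,1+\kappa)$-gap is obtained by multiplying the attractions of Block I by $\theta$, adding Block II, and then multiplying all attractions by $1/\varepsilon$.*

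### 4.3 Adding a Segment

Fix a rational $\lambda>1$. Take an instance from a $(T,g)$-gap, with accuracy $\varepsilon<1$ and bound $\Omega$. Choose a rational $\delta\in(0,1)$ so small that
$$\frac\varepsilon2\Big(\frac{\varepsilon^2}2\Big)^{1/\lambda}\delta^{1/\lambda-1}\ge\frac\Omega\varepsilon.\tag{4}$$
This is where $\lambda>1$ is needed.

Apply Proposition 5 to the same formula, with $\rho=1-\delta$ and $\eta=\varepsilon^2\delta/2$. Let $H=\lceil\ln(1/\delta)\rceil$, and take any rational $b\ge(1+H)T/\varepsilon$. Give each vertex a level in $[0,H]$, and impose $\xi_v\le\xi_w$ on every edge. Then add one segment and the following products.

- Each $v\in V$ is a *decoy* with price $(1+\xi_v)/b$. Its attraction is $\varepsilon e^{-\xi_v}/(\delta|V|)$ for every old segment.
- Each $w\in W$ is a *premium product* with price $1+\xi_w/b$. Its attraction is $e^{-\lambda\xi_w}/(\varepsilon\delta|W|)$ for the new segment.

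All other new attractions are zero. The new sensitivities are $b$ and $\lambda b$.

Selling to the new segment requires lowering some premium prices, which forces the adjacent decoy prices down. In the Yes case few decoys are affected. In the No case the decoys take almost all demand from the old segments.

**Proposition 8.** *Under SSEH, this construction turns a $(T,g)$-gap into a $(T+1,g+1)$-gap, without adding capacity constraints.*

### 4.4 Complexity Discussion

**Theorem 2.** *Fix $T\ge1$, $K\ge0$ and $\varepsilon>0$, and restrict (P) to segment-independent sensitivities $b_{ti}=b_i$.*

1. *Under SSEH, achieving ratio $1/(T+\kappa_K)+\varepsilon$ with $T$ segments and at most $K$ capacity constraints is NP-hard.*
2. *For $K=0$ and any fixed rational $\lambda>1$, this remains true when the sensitivities take only two values, whose ratio is $\lambda$.*
3. *Under UGC, achieving ratio $1/(1+\kappa)+\varepsilon$ with one segment and an unrestricted number of capacity constraints is NP-hard.*

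For $T=1$ and $K=0$, the first two statements are vacuous and Theorem 1 is a fully polynomial approximation scheme. In all other cases, assuming SSEH and $\mathrm P\ne\mathrm{NP}$, there is no approximation scheme and the threshold is exactly $1/(T+\kappa_K)$.

**Remark 1 (Sensitivities that depend only on the segment).** The barrier $1/T$ also holds when $b_{ti}=\lambda^{t-1}b_0$ for all products, with $b_0$ large. When adding segment $T+1$ in Section 4.3, take $b=\lambda^{T-1}b_0$ and $H=\lceil\lambda^T\ln(1/\delta)\rceil$. Old segment $t$ then sees the factor $e^{-\lambda^{t-T}\xi_v}$ in place of $e^{-\xi_v}$. This factor is at least $e^{-\xi_v}$, equals $1$ at level $0$, and is at most $\delta$ at level $H$. The proof of Proposition 8 therefore still applies. With pairwise constraints, variation across products and variation across segments each rule out an approximation scheme for $T\ge2$.

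## 5 Conclusion

Under SSEH, equal price sensitivities cannot simply be dropped from approximation schemes for FMNL pricing with pairwise constraints. Without them, the best polynomial-time guarantee is $1/T$, $1/(T+1)$ or $1/(T+\kappa)$, according to whether there are zero, one or more capacity constraints.

Two questions remain. The first is whether all the lower bounds follow from $\mathrm P\ne\mathrm{NP}$ alone. The second concerns $K\ge1$ when all sensitivities lie within a fixed factor $\lambda>1$ of each other. Our results then place the threshold between $1/(T+\kappa_K)$ and $1/T$, but do not determine it.

## References

Bansal, N., and Khot, S. (2010). Inapproximability of hypergraph vertex cover and applications to scheduling problems. *ICALP*.

Bertsimas, D., Teo, C., and Vohra, R. (1999). On dependent randomized rounding algorithms. *Operations Research Letters* 24.

Davis, J., Topaloglu, H., and Williamson, D. (2017). Pricing problems under the nested logit model with a quality consistency constraint. *INFORMS Journal on Computing* 29.

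Désir, A., Goyal, V., and Zhang, J. (2022). Capacitated assortment optimization: Hardness and approximation. *Operations Research* 70.

Hanson, W., and Martin, K. (1996). Optimizing multinomial logit profit functions. *Management Science* 42.

Hochbaum, D., and Naor, J. (1994). Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM Journal on Computing* 23.

Khot, S. (2002). On the power of unique 2-prover 1-round games. *STOC*.

Li, H., and Huh, W. T. (2011). Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *M&SOM* 13.

Li, H., Webster, S., Mason, N., and Kempf, K. (2019). Product-line pricing under discrete mixed multinomial logit demand. *M&SOM* 21.

Manurangsi, P. (2018). Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. *Algorithms* 11(1), 10.

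Marandi, A., and Lurkin, V. (2023). An exact algorithm for the static pricing problem under discrete mixed logit demand. *EURO Journal on Computational Optimization* 11.

OpenAI (2026). The Unique Games Theorem. Preprint, github.com/openai/math.

Pham, H. G., and Mai, T. (2026a). Constrained pricing under finite mixtures of logit. arXiv:2602.08119.

Pham, H. G., and Mai, T. (2026b). Constrained nested-logit pricing: An exact reformulation and global optimization method. arXiv:2611.09023.

Raghavendra, P., and Steurer, D. (2010). Graph expansion and the Unique Games Conjecture. *STOC*.

Shao, Q., Mai, T., and Cheng, S.-F. (2025). Constrained pricing in choice-based revenue management. arXiv:2501.01764.

Sumida, M., Gallego, G., Rusmevichientong, P., Topaloglu, H., and Davis, J. (2021). Revenue-utility tradeoff in assortment optimization under the multinomial logit model with totally unimodular constraints. *Management Science* 67.

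van de Geer, R., and den Boer, A. (2022). Price optimization under the finite-mixture logit model. *Management Science* 68.

Zhu, H., He, T., and Tawarmalani, M. (2026). Optimal pricing under logit-based choice model. arXiv:2611.37009.

# Appendix

## A Missing Proofs

### A.1 Proof of Proposition 1

Choose a grid $\Gamma_i\subseteq[L_i,U_i]$ such that every $p\in[L_i,U_i]$ has a point $g\in\Gamma_i$ with
$$g\le p\le(1+\varepsilon)g\qquad\text{and}\qquad b_{ti}(p-g)\le\varepsilon\quad\forall t.$$
The union of a geometric and an arithmetic progression starting at $L_i$ does this with $O(N/\varepsilon)$ points.

For $g\in\Gamma_i$, the set $\{\mathbf p\in\mathcal Q:p_i\ge g\}$ is compact and closed under $\wedge$. If it is nonempty, it has a least element $\boldsymbol\ell^{i,g}$. A linear program minimizing the sum of prices finds this element. Let $D_j$ consist of the $j$-th coordinates of all the vectors $\boldsymbol\ell^{i,g}$.

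Given $\mathbf p\in\mathcal P$, choose $g_i$ for each $p_i$ as above, and set $\mathbf p'=\bigvee_i\boldsymbol\ell^{i,g_i}$. Then $\mathbf p'\in\mathcal Q\cap\prod_jD_j$. Each $\boldsymbol\ell^{i,g_i}\le\mathbf p$, so $g_i\le p_i'\le p_i$ for all $i$. Hence $\mathbf p'$ satisfies the capacity constraints. Moreover, $y_t(\mathbf p')\ge y_t(\mathbf p)/(1+\varepsilon)$ and $z_t(\mathbf p')\le e^\varepsilon z_t(\mathbf p)$. ∎

### A.2 Proof of Proposition 2

Write $\hat R=\max_\sigma R(\mathbf p^\sigma)$ and
$$f_t(\sigma)=z_t(\mathbf q(\sigma))/\bar z_t,\qquad\text{so that}\qquad\int_0^1f_t=1.\tag{5}$$
If every quantile is feasible, then
$$\bar R=\int_0^1\sum_td_tR_t(\mathbf q(\sigma))f_t(\sigma)\,d\sigma\le\hat R\int_0^1\max_tf_t\le T\hat R .$$
Assume from now on that $K=1$ and some quantile is infeasible.

**(i) Feasibility.** The inequality $\boldsymbol\alpha\cdot\bar{\mathbf p}\le\beta$ gives
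$$0<\int_{\sigma_0}^1(\boldsymbol\alpha\cdot\mathbf q(\sigma)-\beta)\,d\sigma\le\sigma_0(\beta-\boldsymbol\alpha\cdot\hat{\mathbf q}).$$
Thus $\omega$ is well defined and $\int_0^1\omega\le\sigma_0$. By convexity, $\mathbf p^\sigma\in\mathcal Q$. For $\sigma\le\sigma_0$ it equals the feasible vector $\mathbf q(\sigma)$. For $\sigma>\sigma_0$, (2) gives $\boldsymbol\alpha\cdot\mathbf p^\sigma=\beta$.

**(ii) Numerators.** If $\omega(\sigma)>0$, then $\hat{\mathbf q}\le\mathbf q(\sigma)$. So for all $\sigma$,
$$\frac{\mathbf q(\sigma)}{1+\omega(\sigma)}\le\mathbf p^\sigma\le\mathbf q(\sigma).$$
Attractions decrease with price, and therefore $y_t(\mathbf q(\sigma))\le(1+\omega(\sigma))\,y_t(\mathbf p^\sigma)$.

**(iii) Denominators.** The function $z_t$ is convex and positive. Jensen's inequality gives $z_t(\hat{\mathbf q})\le\bar z_t/\sigma_0$, and then
$$(1+\omega(\sigma))\,z_t(\mathbf p^\sigma)\le z_t(\mathbf q(\sigma))+\omega(\sigma)\bar z_t/\sigma_0 .$$

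**(iv) Revenue.** Steps (ii) and (iii) yield
$$\frac{y_t(\mathbf q(\sigma))}{\bar z_t}\le R_t(\mathbf p^\sigma)\Big(f_t(\sigma)+\frac{\omega(\sigma)}{\sigma_0}\Big).$$
Multiply by $d_t$, sum over $t$, and integrate. This gives $\bar R\le\hat R\int_0^1(\max_tf_t+\omega/\sigma_0)\le(T+1)\hat R$. ∎

### A.3 Proof of Proposition 3

The function $(e^{2x}-e^x)/x$ is a power series with positive coefficients. It increases from $1$ to infinity on $x>0$, so $\mu$ exists and is unique. Evaluating at the endpoints shows that $1/2<\mu<\ln2$. In particular, $\rho^*\in(0,1)$. The defining equation gives
$$\kappa=\frac{e^{\mu-1}}\mu,\qquad1+\kappa=\frac{e^{2\mu-1}}\mu.\tag{6}$$

Shifting $X$ multiplies both sides of the claim by the same factor, so assume $\bar X=0$. By (6) and $e^s\ge1+s$,
$$(1+\kappa)e^{-x}\ge2-\frac x\mu,\qquad\kappa e^{-x}\ge1-\frac x\mu .$$
Use the first inequality for $x\ge0$ and the second for $x<0$. In both cases,
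$$1+e^{-\min\{x,0\}}\le(1+\kappa)e^{-x}+\frac x\mu .$$
Taking expectations proves the claim. ∎

### A.4 Proof of Proposition 4

Each $\mathbf p^\sigma$ is the minimum of two points of $\mathcal Q$ and is at most $\bar{\mathbf p}\in\mathcal P$. Hence it is feasible. Since $\mathbf p^1=\bar{\mathbf p}$, the value $\hat R=\max_\sigma R(\mathbf p^\sigma)$ is at least $R(\bar{\mathbf p})$.

**(i) Numerators.** Fix $t$ and $i$. Where $q_i(\sigma)\le\bar p_i$, clipping leaves the term $q_i\phi_{ti}(q_i)$ unchanged. On the remaining set,
$$\int_{\{q_i>\bar p_i\}}q_i\,\phi_{ti}(q_i)\,d\sigma\le\phi_{ti}(\bar p_i)\int_0^1q_i\,d\sigma=\bar p_i\,\phi_{ti}(\bar p_i).$$
Summing over $i$ gives
$$\bar y_t\le y_t(\bar{\mathbf p})+\int_0^1y_t(\mathbf p^\sigma)\,d\sigma.\tag{7}$$

**(ii) Denominators.** Define $f_t$ by (5). Let $\gamma_t=z_t(\bar{\mathbf p})/\bar z_t$ and $F_t(\sigma)=z_t(\mathbf p^\sigma)/\bar z_t$. Each clipped attraction is the larger of the attractions at $q_i(\sigma)$ and $\bar p_i$. Hence
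$$\gamma_t\le F_t(\sigma)\le\gamma_t+f_t(\sigma).\tag{8}$$
Apply Proposition 3 to $X=b_{ti}q_i(\sigma)-a_{ti}$ for each product, and to $X=0$ for the no-purchase option. Summing gives
$$\gamma_t+\int_0^1F_t\le1+\kappa.\tag{9}$$

**(iii) Combining segments.** Let $s$ maximize $\gamma_s$. By (7),
$$\bar R\le\sum_td_tR_t(\bar{\mathbf p})\gamma_t+\int_0^1\sum_td_tR_t(\mathbf p^\sigma)F_t(\sigma)\,d\sigma\le\hat R\Big(\gamma_s+\int_0^1\max_tF_t\Big).$$
For $t\ne s$, (8) gives $F_t\le\gamma_s+f_t\le F_s+f_t$. Thus $\max_tF_t\le F_s+\sum_{t\ne s}f_t$. By (5) and (9), the last bracket is at most $(1+\kappa)+(T-1)=T+\kappa$. ∎

### A.5 Proof of Theorem 1

**(i) Guarantee.** Apply Proposition 1 to an optimal vector to obtain $\mathbf p'$. Some guess satisfies $z_t(\mathbf p')\le\zeta_t\le(1+\varepsilon)z_t(\mathbf p')$ for all $t$. For this guess, the point masses at $\mathbf p'$ are feasible in (1) and have value at least $e^{-3\varepsilon}R^*$.

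For any feasible solution of (1), $\bar R$ is at least its objective value, because $\bar z_t\le\zeta_t$. Propositions 2 and 4 therefore give revenue at least $e^{-3\varepsilon}R^*/(T+\kappa_K)$.

**(ii) Running time.** Algorithm 1 solves $(O(N/\varepsilon))^T$ linear programs of polynomial size. To work over the rationals, approximate every attraction in (1) within a factor $e^{\pm\varepsilon}$, and compare the final candidates to the same accuracy. This loses a factor $e^{-O(\varepsilon)}$. The polytope $\Pi$ and the rounding formulas contain no exponentials, so the output is rational and exactly feasible.

**(iii) Many segments.** Suppose $T>J:=\lceil1/\varepsilon\rceil$. Consider the $T$ cyclic intervals of $J$ segments. At an optimal price vector, one of them contributes at least $(J/T)R^*$. Our analysis never used $\sum_td_t=1$, so we may run Algorithm 1 on each interval. The best output has revenue at least
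$$e^{-O(\varepsilon)}\frac{J}{T(J+\kappa_K)}R^*\ge e^{-O(\varepsilon)}\frac{R^*}T .$$
Rescaling $\varepsilon$ completes the proof. ∎

### A.6 Proof of Proposition 5

Choose $h$ and a monotone function $\psi:\{0,1\}^h\to\{0,1\}$ whose mean lies strictly between $\rho-\eta$ and $\rho$. For example, let $\psi(x)=1$ when the integer with binary digits $x$ is at least a suitable threshold.

Let $G$ be the bipartite complement of the graph in Fact A, with $\delta\le\eta/h$ sufficiently small. The vertices of our graph are the $h$-tuples of left vertices and the $h$-tuples of right vertices of $G$. Two tuples are adjacent when they are adjacent in every coordinate.

**(i) Yes case.** Let $S_0$ be the left side of the biclique, and let $S_0'$ be the complement of its right side. Both have density within $\delta$ of $1/2$, and all $G$-neighbors of $S_0$ lie in $S_0'$. Let $S$ consist of the tuples with $\psi(1_{S_0}(v_1),\dots,1_{S_0}(v_h))=1$. Define $S'$ from $S_0'$ in the same way.

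By monotonicity, all neighbors of $S$ lie in $S'$. Both densities are within $h\delta$ of the mean of $\psi$. For small $\delta$ they lie in $[\rho-\eta,\rho]$.

**(ii) No case.** Any two sets of density at least $\delta$ on opposite sides of $G$ are joined by an edge. We claim the same for sets of $h$-tuples of density at least $h\delta$.

In each such set, at least a $\delta$ fraction of first coordinates have a fiber of density at least $(h-1)\delta$. Some two of these first coordinates, one from each side, are adjacent. By induction on $h$, their fibers are joined by an edge. This proves the claim.

Now let $c$ be the largest number for which $\{v:\xi_v\ge c\}$ has density at least $\eta$. Then $\{v:\xi_v>c\}$ has density below $\eta$. The set $\{w:\xi_w<c\}$ has no edge to $\{v:\xi_v\ge c\}$, so its density is also below $\eta$. ∎

### A.7 Proof of Proposition 6

In both constructions the zero vector is feasible.

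**(i) Under SSEH.** Choose rationals $\beta\in(0,1)$ and $\eta'\in(0,\eta]$ with $\beta-\eta'\ge\rho-\eta$ and $\beta\le(1-\eta')\rho$. Apply Proposition 5 with $(\beta,\eta')$. The sites are $V$, and the levels on $W$ are auxiliary. Impose $\xi_v\le\xi_w$ on the edges, together with the single capacity constraint $\mathbb E_w\xi_w\le\beta$.

In the Yes case, use the indicators of $S$ and $S'$. In the No case, $(1-\eta')c\le\mathbb E_w\xi_w\le\beta$, so $c\le\rho$. Hence at most an $\eta'$ fraction of site levels exceed $\rho$.

**(ii) Under UGC.** Choose integers $j\ge1$ and $k\ge2$ with $j/k\in[\rho-\eta/2,\rho]$. Apply Fact B with $\delta=\eta/2$. The sites are the vertices. Impose $\sum_{v\in e}\xi_v\le j$ for every hyperedge $e$.

In the Yes case, use the indicator of the union of the $j$ smallest of the $k$ sets. Its density lies in $[(1-\delta)j/k,\ j/k]\subseteq[\rho-\eta,\rho]$. In the No case, $\{v:\xi_v>\rho\}$ contains no hyperedge, so it has density at most $\delta$. ∎

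### A.8 Proof of Proposition 7

In the Yes case, we use the solutions of Proposition 6 with $\xi_v'=\xi_v$. In the No case, we use the bound
$$(1+\xi'_v)e^{-M\xi'_v}\le e^{-\xi'_v/\varepsilon^2}\le e^{-\xi_v/\varepsilon^2}.\tag{10}$$

**(i) Block I.** Its total attraction is at most $2\varepsilon$. Its contribution to the numerator is
$$Y=\mathbb E_v\Big[\big(\varepsilon+\xi_v/\varepsilon\big)e^{-\varepsilon\xi_v}+(1+\xi_v')e^{-M\xi_v'}\Big].$$
In the Yes case, the ones have density in $[\varepsilon-\varepsilon^2,\varepsilon]$. Hence
$$Y\ge(1-\varepsilon)e^{-\varepsilon}+(1-\varepsilon)\ge2-3\varepsilon .$$

In the No case, (10) bounds each site's term by the convex function $\varepsilon+\xi/\varepsilon+e^{-\xi/\varepsilon^2}$. Its endpoint values show that it is at most $1+2\varepsilon$ on $[0,\varepsilon]$. It is at most $3/\varepsilon$ on $[0,1]$. At most an $\varepsilon^2$ fraction of sites have $\xi_v>\varepsilon$, so $Y\le1+5\varepsilon$.

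For Block I alone, the denominator lies in $[1,1+2\varepsilon]$. This gives the $(1,2)$-gap.

**(ii) Both blocks.** From now on, averages are over the sites of Block II. Put
$$Y'=\mathbb E_v\big[(1+\varepsilon^2\xi'_v)e^{-M\xi'_v}\big],\qquad D=\mathbb E_v\,e^{-\mu\xi_v}\ge\tfrac12 .$$
Multiplying all attractions by $1/\varepsilon$ is equivalent to giving the no-purchase option attraction $\varepsilon$. Therefore
$$R=\frac{\theta Y+(1-\theta)Y'+e_1}{D+e_2},\qquad0\le e_1\le2\varepsilon,\quad0\le e_2\le4\varepsilon.$$
Here $e_1$ comes from the decoys, and $e_2$ collects all attractions other than theirs.

**(iii) No case.** For $\xi\in[0,\rho^*]$,
$$\theta+(1-\theta)e^{-\xi/\varepsilon^2}\le e^{-\mu\xi}+\varepsilon.\tag{11}$$
Indeed, if $\xi\le\varepsilon$, the left side is at most $1\le e^{-\mu\xi}+\varepsilon$. If $\varepsilon<\xi\le\rho^*$, it is at most $\theta+\varepsilon$, and $\theta\le e^{-\mu\xi}$.

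The sites with $\xi_v>\rho^*$ have density at most $\varepsilon$, and there the left side of (11) is at most $1$. Together with (10) and step (i), this gives $\theta Y+(1-\theta)Y'\le D+7\varepsilon$. Hence $R\le1+18\varepsilon$.

**(iv) Yes case.** We have $Y\ge2-3\varepsilon$, $Y'\ge1-\rho^*$, and $D\le1-\rho^*+\rho^*e^{-\mu}+\varepsilon$. Thus
$$R\ge\frac{2\theta+(1-\theta)(1-\rho^*)}{1-\rho^*+\rho^*e^{-\mu}}-O(\varepsilon).$$
By (6), $(1+\rho^*)\theta=e^{\mu-1}/\mu=\kappa$ and $(1+\kappa)e^{-\mu}=\kappa$. The numerator is therefore $1-\rho^*+\kappa$, and the denominator is $(1-\rho^*+\kappa)/(1+\kappa)$. So $R\ge1+\kappa-O(\varepsilon)$.

In both instances, $y_1$ is bounded by a constant depending only on $\varepsilon$. ∎

### A.9 Proof of Proposition 8

Let $A=\mathbb E_ve^{-\xi_v}$ and $B=\mathbb E_we^{-\lambda\xi_w}$. Each old segment gives the decoys total attraction $Z=\varepsilon A/\delta$. The new segment gives the premium products total attraction $G=B/(\varepsilon\delta)$. Decoy prices are at most $\varepsilon/T$, and premium prices lie in $[1,1+\varepsilon]$.

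Let $y_t$ and $z_t$ refer to the old instance. The sum of the $T+1$ segment revenues lies between
$$\sum_{t\le T}\frac{y_t}{z_t+Z}+\frac G{1+G}\qquad\text{and}\qquad\sum_{t\le T}\frac{y_t}{z_t+Z}+\frac G{1+G}+2\varepsilon.\tag{12}$$
No constraint links old and new products.

**(i) Yes case.** Price the old products optimally. Set the new levels to $H$ on $S\cup S'$ and to $0$ elsewhere. This is feasible because all neighbors of $S$ lie in $S'$. On each side, the zeros have density in $[\delta,\delta+\eta]$. Hence
$$B\ge\delta,\qquad A\le\delta+\eta+e^{-H}\le3\delta .$$
Thus $G\ge1/\varepsilon$ and $Z\le3\varepsilon$. Since $z_t\ge1$, the total is at least
$$\frac{g-\varepsilon}{1+3\varepsilon}+\frac1{1+\varepsilon}=g+1-O(\varepsilon).$$

**(ii) No case.** If $G\le\varepsilon$, then (12) bounds the total by $1+4\varepsilon$.

Suppose $G>\varepsilon$, that is, $B>\varepsilon^2\delta=2\eta$. With $c$ as in Proposition 5,
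$$A\ge(1-\eta)e^{-c}\ge\tfrac12e^{-c},\qquad B\le e^{-\lambda c}+\eta .$$
It follows that $(2A)^\lambda\ge B-\eta>\varepsilon^2\delta/2$. By (4), $Z\ge\Omega/\varepsilon$. The sum over old segments in (12) is then at most $\varepsilon$, so the total is at most $1+3\varepsilon$.

**(iii) Boundedness.** The new numerators sum to at most $\Omega+\varepsilon^2/\delta+(1+\varepsilon)/(\varepsilon\delta)$. This bound depends neither on the formula nor on $b$. ∎

### A.10 Proof of Theorem 2

Assume SSEH. For $K=0$, one product with fixed price $1$ and attraction $1/\varepsilon$ gives a $(1,1)$-gap. By Propositions 6 and 7, there is a $(1,2)$-gap with one capacity constraint, and a $(1,1+\kappa)$-gap with two. So for every $K$ there is a $(1,1+\kappa_K)$-gap with at most $K$ capacity constraints.

Applying Proposition 8 a total of $T-1$ times gives a $(T,T+\kappa_K)$-gap. All sensitivities are segment-independent. This proves the first statement.

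For the second, the parameters $\delta$ and $H$ in these $T-1$ applications do not depend on $b$, by step (iii) of A.9. One sufficiently large $b$ therefore serves all of them. The initial product has a fixed price, so we may give it sensitivity $b$ as well. Only the sensitivities $b$ and $\lambda b$ then occur.

For the third, apply Proposition 7 with the site systems that Proposition 6 provides under UGC. ∎
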